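\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
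\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Negative Curvature Finding Is Optimal in High Dimension:\\ Escaping Saddle Points Costs a Factor $\log d$,\\ with or without Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of queries needed to find an $(\epsilon,\sqrt{\rho\epsilon})$-approximate second-order stationary point of a function on $\R^d$ with a Lipschitz gradient and a $\rho$-Lipschitz Hessian. Methods based on negative curvature finding pay a factor $\log d$ at every saddle point, while known lower bounds allow this factor to be paid only once. We prove that it cannot be amortized. For small $\epsilon$ and $d$ above a fixed polynomial in $1/\epsilon$, the randomized query complexity is $\Theta(\epsilon^{-7/4}\,d\log d)$ with exact function values and $\Theta(\epsilon^{-7/4}\log d)$ with a first-order oracle. The dependence on the smoothness constants and on the initial gap is also tight. First-order stationary points can be found without the logarithm in both models, so escaping saddle points is strictly harder than making the gradient small. The proof bounds the Fisher information that adaptive linear measurements can gather about a spiked random matrix near its detection threshold.
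\end{abstract}

\section{Introduction}

Many learning problems lead to an unconstrained nonconvex program
\begin{equation}
\min_{x\in\R^d} f(x),
\end{equation}
where $f$ has an $\ell$-Lipschitz gradient and a $\rho$-Lipschitz Hessian. Global minimization is intractable, and an $\epsilon$-approximate first-order stationary point (FOSP, $\|\nabla f(x)\|\le\epsilon$) may be a saddle point. One therefore asks for an $(\epsilon,\delta)$-approximate second-order stationary point (SOSP), which also satisfies $\nabla^2f(x)\succeq-\delta\I$. The classical choice is $\delta=\sqrt{\rho\epsilon}$. This paper determines the cost of finding such a point in high dimension.

With gradients, random perturbations give an SOSP after $\cO(\epsilon^{-2}\log^4d)$ queries \cite{jin17}, or $\cO(\epsilon^{-7/4}\log^6d)$ with momentum \cite{jin18}. Negative curvature finding (NCF) searches directly for a descent direction of the Hessian, and it reduces the dimension dependence to a single $\log d$ \cite{agarwal,carmon18,neon2,zhangli}. For FOSPs, Li and Lin \cite{lilin} removed all logarithms. Their rate $\cO(\epsilon^{-7/4})$ has recently been matched by lower bounds \cite{zhou,zhang26}.

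With function values only, Zhang, Xiong and Gu \cite{zxg} gave a zeroth-order (ZO) NCF routine and obtained the bound $\cO(d/\epsilon^2+d\log d/\delta^{3.5})$. At $\delta=\sqrt{\rho\epsilon}$, their gain over the perturbed method of \cite{flokas} lies in the logarithmic factors. Acceleration was added in \cite{zhanggu}. Table~\ref{tab} collects these results.

\begin{table}[htb]
\caption{Query bounds with exact oracles, for fixed $\ell$, $\rho$ and initial gap, $\delta=\sqrt{\rho\epsilon}$, and $d$ above a fixed polynomial in $1/\epsilon$.}
\label{tab}
\centering
\begin{tabular}{llll}
\toprule
Reference & Oracle & Target & Queries\\
\midrule
\cite{lilin,zhou,zhang26} & First-order & FOSP & $\Theta(\epsilon^{-7/4})$\\
\cite{jin18} & First-order & SOSP & $\cO(\epsilon^{-7/4}\log^6 d)$\\
\cite{carmon18,zhangli} & First-order & SOSP & $\cO(\epsilon^{-7/4}\log d)$, up to powers of $\log(1/\epsilon)$\\
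\textbf{Corollary~\ref{cor}} & First-order & SOSP & $\Theta(\epsilon^{-7/4}\log d)$\\
\midrule
\cite{flokas} & Values & SOSP & $\cO(\epsilon^{-2}d\log^4 d)$\\
\cite{zxg} & Values & SOSP & $\cO(\epsilon^{-2}d+\epsilon^{-7/4}d\log d)$\\
\cite{zhanggu} & Values & SOSP & $\cO(\epsilon^{-7/4}d\,\mathrm{polylog}\,d)$\\
\textbf{Theorem~\ref{thm:upper}} & Values & FOSP & $\cO(\epsilon^{-7/4}d)$\\
\textbf{Corollary~\ref{cor}} & Values & SOSP & $\Theta(\epsilon^{-7/4}d\log d)$\\
\bottomrule
\end{tabular}
\end{table}

The closest lower bounds concern eigenvectors. Simchowitz, El Alaoui and Recht \cite{ser} and Bakshi and Narayanan \cite{bn} showed that the factor $\log d$ in the Lanczos method is necessary for matrix-vector products. These results treat one matrix, so at best they add a term $\epsilon^{-1/4}\log d$ to the FOSP lower bound. For scalar queries, Kacham and Woodruff \cite{kw} bound the number of rounds needed to recover a low-rank matrix from noisy linear measurements. Lower bounds with exact function values are known for convex quadratics \cite{dorn} and for FOSPs when only the gradient is Lipschitz \cite{xia}.

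There is a real reason to doubt that the single-matrix bound can be charged repeatedly. A run may meet $\epsilon^{-3/2}$ saddle points, but consecutive ones are then about $\delta/\rho$ apart, so their Hessians differ by only $\cO(\delta)$. An algorithm could reuse its earlier work, or read the new direction off the difference of two Hessians. This leads to our question: \textit{Must every algorithm pay the full price of negative curvature finding at saddle point after saddle point, or can SOSPs be found at the same rate as FOSPs?}

\textbf{Contributions.} Our results are as follows.
\begin{itemize}
\item We construct many Hessians within $\cO(\delta)$ of one another, each of which needs $\Omega(d\log d\sqrt{\ell/\delta})$ new scalar measurements for NCF when $d$ is polynomially large. This holds even after the whole query budget has been spent on their common part (Theorem~\ref{thm:game}).
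\item For $\delta\ge\sqrt{\rho\epsilon}$, polynomially large $d$ and initial gap $\Delta$, we prove that every randomized algorithm needs $\Omega(d\log d\cdot\Delta\sqrt\ell\rho^2\delta^{-7/2})$ exact function values to find an SOSP, provided $\ell/\delta$ and $\rho^2\Delta/\delta^3$ exceed an absolute constant. The same bound divided by $d$ holds for gradients and Hessian-vector products (Theorem~\ref{thm:lower}). In this range, the term $d\log d/\delta^{3.5}$ of \cite{zxg} cannot be improved.
\item We give an NCF-based algorithm that matches both bounds up to a constant at $\delta=\sqrt{\rho\epsilon}$, and that finds FOSPs with no logarithm (Theorem~\ref{thm:upper}). The paper \cite{zxg} closes by asking for a framework that upgrades any FOSP algorithm to an SOSP algorithm. Our results show that every such framework loses a factor $\Omega(\log d)$ in high dimension.
\end{itemize}

\section{Preliminaries}

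We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The inner product of matrices is the Frobenius one. The letters $c,C$ denote positive absolute constants that may change from line to line.

\begin{definition}
The class $\cF(d,\ell,\rho,\Delta)$ consists of all twice differentiable $f:\R^d\to\R$ with an $\ell$-Lipschitz gradient, a $\rho$-Lipschitz Hessian and $f(0)-\inf f\le\Delta$. A point $x$ is an $\epsilon$-FOSP if $\|\nabla f(x)\|\le\epsilon$. It is an $(\epsilon,\delta)$-SOSP if in addition $\nabla^2f(x)\succeq-\delta\I$.
\end{definition}

Our bounds use two dimensionless quantities,
\[
\kappa=\ell/\delta,\qquad \cS=\rho^2\Delta/\delta^3 .
\]
The first is the condition number of an NCF problem. The second bounds, up to a constant, the number of saddle points that a descent method has to escape.

\subsection{Query Models}

\begin{definition}
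A \emph{linear query} names a point $x$, a scalar $a$, a vector $b$ and a matrix $M$, and returns the real number $af(x)+\ip{b}{\nabla f(x)}+\ip{M}{\nabla^2f(x)}$. A \emph{first-order query} names $x$ and $v$, and returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)v$.
\end{definition}

A function evaluation is one linear query, and a first-order query amounts to $2d+1$ linear queries. Algorithms may be adaptive and randomized. They may query and output any point, and their computation is unrestricted. The query complexity is the least worst-case number of queries that gives success probability $2/3$ on every function of the class.

\subsection{ZO Estimators and Negative Curvature Finding}

Coordinate-wise finite differences approximate $\nabla f(x)$ or $\nabla^2f(x)v$ to any prescribed accuracy with $\cO(d)$ function values \cite[Section 2]{zxg}. Our upper bound also uses the following result.

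\begin{proposition}[{\cite[Theorem 2]{zxg}}]
\label{prop:ncf}
Let $f\in\cF(d,\ell,\rho,\Delta)$, $\delta\in(0,\ell]$ and $p\in(0,1)$. There is a routine $\mathrm{NCF}(x,\delta,p)$ that uses $\cO(d\log(d/p)\sqrt\kappa)$ function values and is correct with probability at least $1-p$ in the following sense. Either it returns $\bot$ and $\nabla^2f(x)\succeq-\delta\I$, or it returns a unit vector $v$ with $v^\T\nabla^2f(x)v\le-\delta/2$.
\end{proposition}

The routine uses function values only to approximate Hessian-vector products. It can therefore also be run with $\cO(\log(d/p)\sqrt\kappa)$ first-order queries.

\section{Hardness of Repeated Negative Curvature Finding}

In this section we build $T$ Hessians $\B+\bC_1,\dots,\B+\bC_T$. Their common part has norm $\cO(\gamma^{-2})$, while each $\bC_j$ has norm $\cO(1)$ and creates a negative eigenvalue of constant size. All $T$ negative curvature directions are planted in $\B$ in advance, slightly below the threshold at which they could be found. The matrix $\bC_j$ discloses only a subspace, which moves the $j$-th direction slightly above that threshold. Spiked Wigner matrices were used as hard instances in \cite{ser}; the coupling to a second block and the subspace hint are what allow the hardness to be repeated.

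\subsection{A Family of Nearby Hessians}

\begin{assumption}
\label{assum}
We have $0<\gamma\le\gamma_0$ for a sufficiently small absolute constant $\gamma_0$, and the integers $T\ge1$ and $m$ satisfy $m\ge(T/\gamma)^{20}$.
\end{assumption}

Let $\theta\in(0,1)$ be an absolute constant, fixed in Lemma~\ref{lem:matrix}, and put
\[
\lambda=1-\gamma,\qquad n=\lceil2\gamma^3m\rceil,\qquad k=\lceil\theta\gamma^3m\rceil .
\]
Draw the following objects independently.
\begin{itemize}
\item $\W$ is an $m\times m$ GOE matrix. It is symmetric with independent centered Gaussian entries, of variance $1/m$ off the diagonal and $2/m$ on it.
\item $\bG$ is an $m\times n$ matrix with i.i.d.\ $\mathcal N(0,1/m)$ entries, and $u_1,\dots,u_T\sim\mathcal N(0,\I_m)$.
\item For each $j\le T$, $\Pi_j$ is the orthogonal projection onto a uniformly random $k$-dimensional subspace of $\R^n$, and $v_j$ is a uniformly random unit vector in that subspace.
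\end{itemize}
With $\bU=[u_1,\dots,u_T]/\sqrt m$ and $\V=[v_1,\dots,v_T]$, define
\[
\Y=\W+\lambda\bU\bU^\T,\qquad \X=\bG+\gamma\bU\V^\T,\qquad \A=\gamma^{-2}\big((\lambda+\lambda^{-1})\I-\Y\big).
\]
For absolute constants $b,b'$, the Hessians act on $x=(y,z)\in\R^n\times\R^m$ through
\[
\B=\begin{pmatrix}(\lambda/\gamma+b)\I&-\gamma^{-3/2}\X^\T\\-\gamma^{-3/2}\X&\A\end{pmatrix},\qquad
\bC_j=\begin{pmatrix}(\tfrac14-b)\I+b'(\I-\Pi_j)&0\\0&0\end{pmatrix}.
\]

\begin{lemma}
\label{lem:matrix}
There are absolute constants $\theta,b,b',c_1>0$ such that, under Assumption~\ref{assum}, the following hold with probability at least $0.9$ for all $j\le T$:
\begin{enumerate}
\item[(i)] $c_1\I\preceq\B\preceq C\gamma^{-2}\I$;
\item[(ii)] $\lambda_{\min}(\B+\bC_j)\le-c_1$;
\item[(iii)] $x^\T(\B+\bC_j)x\ge c_1\|x\|^2-\ip{v_j}{y}^2$ for every $x=(y,z)$.
\end{enumerate}
\end{lemma}

\subsection{Hardness after Preprocessing}

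By (iii), finding negative curvature of $\B+\bC_j$ requires a vector correlated with $v_j$. We isolate this task as a game with a single planted direction.

\begin{definition}[Spike game]
Draw $\W,\bG,u,\Pi,v$ as above, and let $\Y=\W+\frac\lambda m uu^\T$ and $\X=\bG+\frac{\gamma}{\sqrt m}uv^\T$. In each round a player names matrices $M,N$ and a guess $y\in\R^n$, and receives $\ip{M}{\Y}$ and $\ip{N}{\X}$. At a time of its choice, it receives the hint $\Pi$. The player wins at level $\beta$ if some guess satisfies $|\ip{v}{y}|>\beta\|y\|$.
\end{definition}

\begin{theorem}
\label{thm:game}
There is an absolute constant $c_0>0$ with the following property. Fix $\beta>0$, let Assumption~\ref{assum} hold with $\gamma_0$ small enough in terms of $\beta$, and put $Q_1=\lceil c_0\,m\log m/\gamma\rceil$. A player that uses at most $TQ_1$ rounds before the hint and at most $Q_1$ rounds after it wins at level $\beta$ with probability at most $m^{-1/4}$.
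\end{theorem}

The proof tracks the Fisher information about $u$. Before the hint, this quantity grows at most linearly. After the hint, it grows by a factor of at most $1+\cO(\gamma)$ per $m/8$ measurements, apart from a small additive term. Winning requires growth by a power of $m$.

\begin{remark}
Take $T=1$ and the quadratic with Hessian $\B+\bC_1$. By Lemma~\ref{lem:matrix}(iii), every direction of negative curvature gives a winning guess at level $\sqrt{c_1}$. Here the condition number is of order $\gamma^{-2}$, so the number of rounds in Theorem~\ref{thm:game} has the same order as the cost in Proposition~\ref{prop:ncf} for constant $p$.
\end{remark}

\section{Applications to Escaping Saddle Points}

\subsection{A Lower Bound for Every Algorithm}

We now present the $T$ Hessians one after another. An extra variable $w\in\R^{d'}$, with $d'\ge m$, acts as a clock. Let $a_1,\dots,a_T\in\R^{d'}$ be uniformly random orthonormal \emph{keys}, independent of everything else, and put $s(w)=(\ip{a_j}{w})_{j\le T}$. Moving along $a_{j-1}$ switches on $\bC_j$, and the key $a_j$ is visible only at points correlated with $v_j$. Hiding a chain behind random directions follows \cite{carmon20}. Chains for SOSPs appear in \cite{arjevani}, and ill-conditioned quadratics are placed between the links of a chain in \cite{li21}.

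Fix smooth nondecreasing functions $\chi$ and $\psi$ on $\R$. The function $\chi$ equals $0$ on $(-\infty,2]$ and $1$ on $[4,\infty)$. The function $\psi$ equals $0$ on $(-\infty,\frac12]$, is constant on $[3,\infty)$, and has $\psi'\ge1$ on $[1,2]$. Let $\xi\in\R^T$ have i.i.d.\ coordinates with density $\varphi(t)\propto(1-4t^2)_+^8$. The stage of a clock state $s$ is
\[
\iota(s)=1+\max\{i:s_i>\tfrac32\},\qquad\max\emptyset=0 .
\]
For constants $\alpha,\beta,\Lambda$ and a radius $R$, set $h_{T+1}=0$ and define
\begin{align}
\Gamma_j(x)&=\chi\Big(\frac{\ip{v_j}{y}^2}{\beta^2(1+\|x\|^2)}\Big),\qquad
h_j(x,s)=\frac{x^\T\bC_jx}{2(1+\|x\|^2)}-4\alpha\,\Gamma_j(x)\arctan s_j,\notag\\
\Psi(x,s)&=\E_\xi\,h_{\iota(s+\xi)}(x,s)-\Lambda\sum_{j=1}^T\psi(s_j),\notag\\
F(x,w)&=\tfrac12x^\T\B x+\tfrac\alpha2\|w\|^2+\big(1-\chi(\|w\|^2/R^2)\big)\,\Psi(x,s(w)).\label{eq:F}
\end{align}

\begin{lemma}
\label{lem:chain}
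There are absolute constants $\alpha,\beta,\Lambda,C_2>0$ and $0<c_2\le1\le C_3$ such that the following holds for $R=C_2\sqrt T$, on the event of Lemma~\ref{lem:matrix}. The function $F$ belongs to $\cF(n+m+d',C_3\gamma^{-2},C_3,C_3T)$, and each of its $(c_2,c_2)$-SOSPs satisfies $\|w\|<R$ and $\ip{a_T}{w}>1$.
\end{lemma}

Applying Theorem~\ref{thm:game} at each stage and rescaling gives our main result.

\begin{theorem}
\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Suppose that
\[
\delta\ge\sqrt{\rho\epsilon},\qquad\kappa\ge C,\qquad\cS\ge C,\qquad d\ge(\kappa\cS)^{20}.
\]
Then every randomized algorithm that finds an $(\epsilon,\delta)$-SOSP of each $f\in\cF(d,\ell,\rho,\Delta)$ with probability at least $2/3$ needs at least
\[
c\,d\log d\cdot\sqrt\kappa\,\cS\;=\;c\,d\log d\cdot\frac{\Delta\sqrt\ell\,\rho^2}{\delta^{7/2}}
\]
linear queries. In particular, it needs this many function values, or $\frac c3\log d\cdot\sqrt\kappa\,\cS$ first-order queries.
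\end{theorem}

\subsection{A Matching Algorithm}

Algorithm~\ref{alg} combines NCF with trust-region steps on a Krylov subspace, a classical device \cite{gltr}. It uses the parameters
\[
r=\sqrt{\frac{\epsilon}{12\rho}},\qquad\nu=\rho r,\qquad\bar\ell=\ell+5\nu,\qquad K=\big\lceil\sqrt{\bar\ell/\nu}\,\big\rceil,
\]
and the polynomial $\mathsf p$ of degree $K$ defined by $\mathsf p(\bar\ell\sin^2\vartheta)=\frac{\sin((2K+1)\vartheta)}{(2K+1)\sin\vartheta}$.

The Lanczos step starts from a unit vector $q_1$. For $i=1,\dots,K+1$, it computes $\hat h_i$ within $\nu/(12\sqrt{K+1})$ of $\nabla^2f(x)q_i$. For $i\le K$, it takes $q_{i+1}$ to be the normalized component of $\hat h_i$ orthogonal to $q_1,\dots,q_i$, and stops if that component is zero. It returns $\mathbf Q=[q_1,q_2,\dots]$ and the symmetric tridiagonal matrix $\mathbf J$ with $\mathbf J_{ji}=\ip{q_j}{\hat h_i}$ for $j\ge i$.

\begin{algorithm}[htb]
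\caption{Krylov-NCF}
\label{alg}
\begin{algorithmic}[1]
\State $x\gets0$
\Loop
\State Compute $g$ with $\|g-\nabla f(x)\|\le\nu r/4$
\State Run the Lanczos step from $q_1=g/\|g\|$ (any unit vector if $g=0$), and put $\hat g=\mathbf Q^\T g$
\State Let $s$ minimize $\mathfrak m(s)=\hat g^\T s+\frac12s^\T\mathbf Js$ over $\|s\|\le r$
\If{$\mathfrak m(s)\le-\nu r^2$}
\State $x\gets x+\mathbf Qs$
\Else
\State $\mathbf D\gets\mathbf J+4\nu\I$, \quad $s\gets-(\I-\mathsf p(\mathbf D))\mathbf D^{-1}\hat g$, \quad $x'\gets x+\mathbf Qs$
\State $v\gets\mathrm{NCF}(x',\delta,p/(14\cS))$
\If{$v=\bot$} \Return $x'$
\EndIf
\State $x\gets$ whichever of $x'\pm(\delta/\rho)v$ has the smaller value of $f$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
Let $f\in\cF(d,\ell,\rho,\Delta)$, $\sqrt{\rho\epsilon}\le\delta\le\ell$, $\cS\ge1$ and $p\in(0,1)$. With probability at least $1-p$, Algorithm~\ref{alg} returns an $(\epsilon,\delta)$-SOSP after
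\[
\cO\Big(d\,\frac{\Delta\sqrt\ell\,\rho^{1/4}}{\epsilon^{7/4}}+d\,\frac{\Delta\sqrt\ell\,\rho^2}{\delta^{7/2}}\log\frac{2d\cS}{p}\Big)
\]
function values. The first point $x'$ that it computes is an $\epsilon$-FOSP, and is reached deterministically within the first term. With first-order queries, the same bounds hold without the leading factors $d$.
\end{theorem}

\begin{corollary}
\label{cor}
Let $\delta=\sqrt{\rho\epsilon}$, and let the conditions of Theorem~\ref{thm:lower} hold. The query complexity of finding an $(\epsilon,\delta)$-SOSP is
\[
\Theta\Big(d\log d\cdot\frac{\Delta\sqrt\ell\,\rho^{1/4}}{\epsilon^{7/4}}\Big)\ \text{function values},\qquad
\Theta\Big(\log d\cdot\frac{\Delta\sqrt\ell\,\rho^{1/4}}{\epsilon^{7/4}}\Big)\ \text{first-order queries}.
\]
In both models it exceeds the complexity of finding an $\epsilon$-FOSP by a factor $\Omega(\log d)$.
\end{corollary}

This follows from the two theorems with $p=1/3$, since $\cS\le d$.

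\begin{remark}
We have not optimized the exponent $20$, but some polynomial condition on $d$ is necessary. Cubic regularization \cite{np} with finite-difference Hessians uses $\cO(d^2\epsilon^{-3/2})$ function values, which is below our bound when $d\ll\epsilon^{-1/4}$.
\end{remark}

\section{Conclusion}

We determined, up to constants, the query complexity of finding an $(\epsilon,\sqrt{\rho\epsilon})$-SOSP in polynomially high dimension, both with exact function values and with a first-order oracle. Running negative curvature finding from scratch at each saddle point is optimal in this regime.

Two cases remain open here. For $\delta<\sqrt{\rho\epsilon}$, our lower bound applies only with $\sqrt{\rho\epsilon}$ in place of $\delta$. We also have not determined the exact logarithmic factors for stochastic oracles.

\newpage
\section*{Appendix}
\appendix

The constants are chosen in this order: those of Lemma~\ref{lem:matrix}, those of Lemma~\ref{lem:chain}, then $c_0$, and finally $\gamma_0$. Decreasing $\gamma_0$ changes none of the earlier ones.

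\section{Auxiliary Lemmas}

\begin{lemma}[Rigidity, \cite{eyy}]
\label{lem:rigid}
With probability tending to one as $m\to\infty$, for every $i$ the $i$-th smallest eigenvalue of $\W$ lies within $m^{-1/2}$ of the $(i/m)$-quantile of the semicircle law on $[-2,2]$.
\end{lemma}

\begin{lemma}
\label{lem:hw}
Let $S\succeq0$ be a fixed $m\times m$ matrix, let $Z$ be an $m\times r$ matrix with i.i.d.\ $\mathcal N(0,1/m)$ entries, and let $r'\ge r$. With probability at least $1-2e^{-r'}$,
\[
\Big\|Z^\T SZ-\frac{\tr S}{m}\I\Big\|\le C\,\frac{\sqrt{r'}\,\|S\|_F+r'\|S\|}{m},\qquad
\|Z^\T SZ\|\le C\,\frac{\tr S+r'\|S\|}{m}.
\]
\end{lemma}
\begin{proof}
The first bound is the Hanson--Wright inequality \cite{rv} applied on a $\frac14$-net of the unit sphere of $\R^r$, which has at most $9^r$ points. The second follows from the first and $\|S\|_F^2\le\|S\|\tr S$.
\end{proof}

\begin{lemma}[\cite{ball,bgl}]
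\label{lem:sphere}
Let $v$ be uniform on the unit sphere of $\R^r$, with $r\ge3$. For every unit vector $e$ and $t\ge0$, $\Pr(\ip{v}{e}>t)\le e^{-rt^2/2}$. For every smooth positive probability density $\varrho$ with respect to the law of $v$,
\[
\E[\varrho\log\varrho]\le\frac{1}{2(r-2)}\,\E\big[\varrho\,\|\nabla\log\varrho\|^2\big],
\]
where $\nabla$ is the spherical gradient.
\end{lemma}

\begin{lemma}
\label{lem:smooth}
Let $\Phi(\xi)=\prod_{l\le T}\varphi(\xi_l)$ be the density of $\xi$. For every $e\in\R^T$ and $i\le3$, the directional derivatives satisfy $\int|\partial_e^i\Phi|\le C\|e\|^i$.
\end{lemma}
\begin{proof}
In multi-index notation,
\[
\frac{\partial_e^i\Phi}{\Phi}(\xi)=\sum_{|\mu|=i}\binom i\mu e^\mu\prod_l\frac{\varphi^{(\mu_l)}}{\varphi}(\xi_l).
\]
For $1\le r\le3$, the variable $(\varphi^{(r)}/\varphi)(\xi_l)$ has mean zero and finite variance, because $\varphi$ vanishes to order eight at $\pm\frac12$. So terms whose multi-indices have different supports are orthogonal. At most two multi-indices share a support. Hence the second moment of the sum is at most $C\sum_{|\mu|=i}e^{2\mu}\le C\|e\|^{2i}$, and Cauchy--Schwarz finishes the proof.
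\end{proof}

\section{Proof of Lemma~\ref{lem:matrix}}

Matrix error terms are in spectral norm, and their constants do not depend on $\theta$. For fixed $\theta$, every event used below has probability tending to one as $\gamma\to0$, uniformly under Assumption~\ref{assum}. This includes the union bounds over $j$, since $k\ge\theta(T/\gamma)^{17}$.

\paragraph{Step 1: the resolvent of $\W$.}
Let $\bR_0=((\lambda+\lambda^{-1})\I-\W)^{-1}$. We have $\lambda+\lambda^{-1}\ge2+\gamma^2+\gamma^3$ and $m^{-1/2}\le\gamma^{10}$. Under the semicircle law, the functions $t\mapsto(\lambda+\lambda^{-1}-t)^{-i}$ have means $\lambda$ for $i=1$ and $\lambda^2/(1-\lambda^2)\le1/(2\gamma)$ for $i=2$. On $t\le2+\gamma^3$ their Lipschitz constants are at most $\gamma^{-4}$ and $2\gamma^{-6}$. Lemma~\ref{lem:rigid} therefore gives
\[
0\prec\bR_0\preceq\gamma^{-2}\I,\qquad\frac{\tr\bR_0}{m}=\lambda+\cO(\gamma^6),\qquad\frac{\tr\bR_0^2}{m}\le\frac1\gamma .
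\]

\paragraph{Step 2: the resolvent of $\Y$.}
Apply Lemma~\ref{lem:hw} with $Z=\bU$, $r'=T/\gamma$ and $S\in\{\I,\bR_0,\bR_0^2\}$. Each error is at most $C\gamma^{-4}\sqrt{T/(\gamma m)}\le C\gamma^5$. Thus
\[
\|\bU\|\le2,\qquad\bU^\T\bR_0\bU=\lambda\I+\cO(\gamma^5),\qquad\|\bR_0\bU\|^2\le2/\gamma .
\]
It follows that $\Sigma=\I-\lambda\bU^\T\bR_0\bU=(1-\lambda^2)\I+\cO(\gamma^5)\succeq\gamma\I$, so $\gamma^2\A=\bR_0^{-1}-\lambda\bU\bU^\T$ is positive definite. By the Woodbury identity, its inverse $\bR$ satisfies
\[
\bR=\bR_0+\lambda\bR_0\bU\Sigma^{-1}\bU^\T\bR_0,\qquad\bR\bU=\bR_0\bU\Sigma^{-1}.
\]
The matrix $\bR-\bR_0$ has rank at most $T$ and norm at most $2\gamma^{-2}$. We obtain
\begin{equation}
\label{eq:R}
\begin{gathered}
\|\bR\|\le3\gamma^{-2},\qquad\frac{\tr\bR}{m}=\lambda+\cO(\gamma^5),\qquad\|\bR\|_F^2\le\frac{2m}{\gamma},\\
\|\bR\bU\|^2\le2\gamma^{-3},\qquad\gamma\,\bU^\T\bR\bU=\tfrac12\I+\cO(\gamma).
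\end{gathered}
\end{equation}
In particular, $\frac13\I\preceq\A\preceq C\gamma^{-2}\I$.

\paragraph{Step 3: the Schur complement.}
Put $\bL=\gamma^{1/2}\bR\X$ and $\bE=\gamma^{-1}(\X^\T\bR\X-\lambda\I)$. Completing the square in $z$ gives
\begin{equation}
\label{eq:square}
x^\T\B x=y^\T(b\I-\bE)y+(z-\bL y)^\T\A(z-\bL y).
\end{equation}
Expanding $\X$,
\begin{equation}
\label{eq:E}
\bE=\gamma^{-1}(\bG^\T\bR\bG-\lambda\I)+\bG^\T\bR\bU\V^\T+\V\bU^\T\bR\bG+\V(\gamma\bU^\T\bR\bU)\V^\T .
\end{equation}
Condition on everything except $\bG$. Let $Z$ be $\bG$ or its restriction to the range of some $\Pi_j$. Then $Z$ is Gaussian with $r=a\gamma^3m$ columns, where $a\le3$ in the first case and $a\le2\theta$ in the second. Apply Lemma~\ref{lem:hw} with $r'=r$ to $S=\bR$, $\bR\bU\bU^\T\bR$, $\bR^2$ and $\I$. The second of these has rank at most $T\le r$. By \eqref{eq:R},
\begin{equation}
\label{eq:Z}
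\|Z^\T\bR Z-\lambda\I\|\le C\gamma(\sqrt a+\gamma),\quad\|\bU^\T\bR Z\|\le C\sqrt a,\quad\|\bR Z\|^2\le C/\gamma,\quad\|Z\|\le C .
\end{equation}

Let $\V_{-j}$ be $\V$ without its $j$-th column. The $v_i$ are independent uniform unit vectors in $\R^n$, and $\V_{-j}$ is independent of $\Pi_j$. So both $\V^\T\V-\I$ and $\V_{-j}^\T\Pi_j\V_{-j}-\frac kn\I$ have expected squared Frobenius norm at most $2T^2/n$. By Markov's inequality, with probability $1-\cO(T^3/(n\gamma^2))$ we have $\|\V\|\le2$ and $\|\Pi_j\V_{-j}\|^2\le\theta+\gamma$ for all $j$.

Combining these bounds with \eqref{eq:R}, \eqref{eq:E} and \eqref{eq:Z} gives an absolute constant $C_1$ with
\[
\|\bE\|,\ \|\bL\|,\ \|\X\|\le C_1,\qquad\big\|\Pi_j\bE\Pi_j-\tfrac12v_jv_j^\T\big\|\le C_1(\sqrt\theta+\gamma).
\]
Choose $\theta$ and $\gamma_0$ so that the last bound is at most $1/20$. Set $b=C_1+1$ and $b'=10C_1^2+C_1$.

\paragraph{Step 4: the three properties.}
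We have $\|x\|^2\le(1+2C_1^2)\|y\|^2+2\|z-\bL y\|^2$. Together with \eqref{eq:square}, $b\I-\bE\succeq\I$ and $\A\succeq\frac13\I$, this gives the lower bound in (i). The upper bound holds block by block.

For $\B+\bC_j$, identity \eqref{eq:square} holds with $b\I-\bE$ replaced by $S_j=\frac14\I+b'(\I-\Pi_j)-\bE$. At $x=(v_j,\bL v_j)$ the quadratic form equals $v_j^\T S_jv_j\le\frac14-\frac12+\frac1{20}=-\frac15$, while $\|x\|^2\le1+C_1^2$. This proves (ii).

For (iii), write $y=y_1+y_2$ with $y_1=\Pi_jy$. Since $2C_1\|y_1\|\|y_2\|\le\frac1{10}\|y_1\|^2+10C_1^2\|y_2\|^2$,
\begin{align*}
y^\T S_jy&\ge\tfrac14\|y\|^2+b'\|y_2\|^2-\tfrac12\ip{v_j}{y}^2-\tfrac1{20}\|y_1\|^2-2C_1\|y_1\|\|y_2\|-C_1\|y_2\|^2\\
&\ge\tfrac1{10}\|y\|^2-\tfrac12\ip{v_j}{y}^2 .
\end{align*}
Adding the term in $z-\bL y$ proves (iii), for a small enough $c_1$. \qed

\section{Proof of Theorem~\ref{thm:game}}

We may assume that the player is deterministic. By adding idle rounds, we may also assume that the hint comes after exactly $Q_0=TQ_1$ rounds and that the game ends after $t_*=Q_0+Q_1$ rounds. Put $D=t_*/(\gamma^3m)$. For $c_0\le\frac12$ and small $\gamma_0$, Assumption~\ref{assum} gives
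\begin{equation}
\label{eq:sizes}
t_*\le m^{11/10},\qquad D\le m^{1/4},\qquad k\ge\theta m^{17/20}.
\end{equation}

\subsection{The Likelihood and Its Scores}

By symmetrization and Gram--Schmidt, we may take the nonzero $M_i$ to be symmetric and orthonormal, and the nonzero $N_i$ to be orthonormal. After scaling by $\sqrt{m/2}$ and $\sqrt m$, the answers in round $i$ are
\[
\frac{\lambda}{\sqrt{2m}}\,u^\T M_iu+g_i\qquad\text{and}\qquad\gamma\,u^\T N_iv+g_i' .
\]
When a matrix is zero, we hand the player a fresh standard normal variable instead. Given $(u,v,\Pi)$, all the $g_i,g_i'$ are then i.i.d.\ standard normal, because adaptively chosen orthonormal coordinates of a standard Gaussian vector are i.i.d.

The likelihood $\mathcal L_t(u,v)$ of the first $t$ rounds is thus a product of Gaussian densities. Its scores are
\[
\zeta_t=\nabla_u\log\mathcal L_t=\sum_{i\le t}\Big(\lambda\sqrt{\tfrac2m}\,g_iM_iu+\gamma g_i'N_iv\Big),\qquad
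\omega_t=\nabla_v\log\mathcal L_t=\gamma\sum_{i\le t}g_i'N_i^\T u .
\]
Given $(u,v,\Pi)$, both are martingales. Let $P_t=\frac{2\lambda^2}{m}\sum_{i\le t}M_i^2$. The Fisher information about $u$ splits into two nondecreasing terms,
\[
q_t:=\E\|\zeta_t\|^2=J_t+K_t,\qquad J_t=\E\,u^\T P_tu,\qquad K_t=\gamma^2\,\E\,v^\T\Big(\sum_{i\le t}N_i^\T N_i\Big)v .
\]

Completing the $M_i$ and the $N_i$ to orthonormal bases shows that, for any orthogonal projection $\Pi'$ of rank $r$,
\begin{equation}
\label{eq:bessel}
\sum_iM_i^2\preceq\frac{m+1}2\,\I,\qquad\sum_iN_i^\T N_i\preceq m\I,\qquad\sum_iN_i\Pi'N_i^\T\preceq r\I .
\end{equation}
Indeed, the sums over a full basis do not depend on the basis, and equality holds for the standard one. Over $i\le t$, each sum has trace at most $t$. Since $\lambda(1+1/m)\le1$, we get
\begin{equation}
\label{eq:P}
0\preceq P_t\preceq\lambda\I,\qquad\tr(P_t-P_{t'})\le2(t-t')/m\quad\text{for }0\le t'\le t .
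\end{equation}

\subsection{Integration by Parts}

We integrate by parts against the prior, as in the proof of the van Trees inequality \cite{gl}. There are no boundary terms, since $\mathcal L_t$ is smooth and bounded and its scores grow polynomially. Let $P$ be a matrix determined by the first $t$ rounds, including the hint if it has been given, with $0\preceq P\preceq\sigma\I$.

Fix $v$, $\Pi$ and the answers, and integrate in the Gaussian variable $u$. This gives
\begin{equation}
\label{eq:stein}
\E\,u^\T Pu=\E\tr P+\E\,\zeta_t^\T Pu .
\end{equation}
The last term is at most $(q_t\,\sigma\,\E\,u^\T Pu)^{1/2}\le\frac12\sigma q_t+\frac12\E\,u^\T Pu$. Hence
\begin{equation}
\label{eq:u}
\E\,u^\T Pu\le2\,\E\tr P+\sigma q_t .
\end{equation}

For $v$, put $(\Pi',r)=(\I,n)$ if $t\le Q_0$, and $(\Pi',r)=(\Pi,k)$ if $t>Q_0$. Before the hint, the answers are independent of $\Pi$ given $v$. So in both cases, given $\Pi'$, the prior of $v$ is uniform on the unit sphere of the range of $\Pi'$, and the likelihood is $\mathcal L_t$. On that sphere, the tangent field $\Pi'Pv-(v^\T Pv)v$ has divergence $\tr(\Pi'P)-r\,v^\T Pv$ and squared norm at most $\sigma\,v^\T Pv$. With $L_t=\E\|\Pi'\omega_t\|^2$, the divergence theorem gives
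\[
r\,\E\,v^\T Pv\le\E\tr P+(L_t\,\sigma\,\E\,v^\T Pv)^{1/2},
\]
and therefore
\begin{equation}
\label{eq:v}
\E\,v^\T Pv\le\frac{2\,\E\tr P}{r}+\frac{\sigma L_t}{r^2}.
\end{equation}

We have $L_t=\gamma^2\,\E\,u^\T(\sum_{i\le t}N_i\Pi'N_i^\T)u$. Applying \eqref{eq:u} and then \eqref{eq:v}, with the bounds \eqref{eq:bessel}, gives
\begin{equation}
\label{eq:loop}
L_t\le\gamma^2(2t+rq_t),\qquad K_t\le\frac{\gamma^4m}{r}\,q_t+\frac{2\gamma^2t}{r}+\frac{2\gamma^4mt}{r^2}.
\end{equation}

\subsection{Before the Hint}

For $t\le Q_0$ we have $r=n\ge2\gamma^3m$, so \eqref{eq:loop} gives $K_t\le\frac\gamma2q_t+2\gamma D$. By \eqref{eq:P} and \eqref{eq:u}, $J_t\le\lambda q_t+4t/m$. Adding the two bounds yields $\frac\gamma2q_t\le6\gamma D$. Thus
\begin{equation}
\label{eq:before}
q_{Q_0}\le12D .
\end{equation}

\subsection{After the Hint}

For every $t\le t_*$ we have $r\ge\theta\gamma^3m$, so \eqref{eq:loop} gives $K_t\le C\gamma(q_t+D)$. The key point is that the score is then close to $P_tu$. By \eqref{eq:stein} and $P_t^2\preceq P_t$,
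\begin{equation}
\label{eq:close}
\E\|\zeta_t-P_tu\|^2=q_t-2(J_t-\E\tr P_t)+\E\|P_tu\|^2\le K_t+\frac{4t}m\le C\gamma(q_t+D).
\end{equation}

Take $t'\le t\le t'+m/8$. By \eqref{eq:P}, $0\preceq P_t-P_{t'}\preceq\frac14\I$, so
\[
\E\|(P_t-P_{t'})u\|^2\le\tfrac14(J_t-J_{t'})\le\tfrac14(q_t-q_{t'}).
\]
The martingale property gives $\E\|\zeta_t-\zeta_{t'}\|^2=q_t-q_{t'}$. Use the triangle inequality in $L^2$, with \eqref{eq:close} at both times:
\[
\sqrt{q_t-q_{t'}}\le2\sqrt{C\gamma(q_t+D)}+\tfrac12\sqrt{q_t-q_{t'}} .
\]
Hence $q_t-q_{t'}\le C_4\gamma(q_t+D)$ for an absolute constant $C_4$. Once $C_4\gamma_0\le\frac12$, this implies
\[
q_t+D\le e^{2C_4\gamma}(q_{t'}+D).
\]
The last $Q_1$ rounds split into at most $10c_0\log m/\gamma$ such windows. Choose $c_0=\min\{\frac12,\frac1{80C_4}\}$. Then \eqref{eq:sizes} and \eqref{eq:before} give
\begin{equation}
\label{eq:after}
q_{t_*}+D\le13D\,m^{1/4}\le13\sqrt m .
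\end{equation}

\subsection{From Fisher Information to Guesses}

Let $\mathbb P$ be the joint law of $u,v,\Pi$ and the answers. Let $\mathbb P'$ be obtained from $\mathbb P$ by redrawing $v$ uniformly from the unit sphere in the range of $\Pi$. Given the other variables, the density of $v$ under $\mathbb P$ is proportional to $\mathcal L_{t_*}$. By Lemma~\ref{lem:sphere}, \eqref{eq:loop} and \eqref{eq:after},
\[
\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le\frac{L_{t_*}}{2(k-2)}\le C(D+q_{t_*})\le C\sqrt m .
\]
The guesses are functions of $\Pi$ and the answers, so Lemma~\ref{lem:sphere} also gives $\mathbb P'(\text{win})\le2t_*e^{-\beta^2k/2}\le e^{-\beta^2k/4}$. By data processing for the indicator of a win and \eqref{eq:sizes},
\[
\mathbb P(\text{win})\le\frac{\mathrm{KL}(\mathbb P\,\|\,\mathbb P')+\log2}{\beta^2k/4}\le\frac{C}{\beta^2}\,m^{-7/20}\le m^{-1/4},
\]
when $\gamma_0$ is small enough. \qed

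\section{Proof of the Lower Bound}

\subsection{Proof of Lemma~\ref{lem:chain}}

\paragraph{One stage.}
For a symmetric matrix $S$, the function $x^\T Sx/(1+\|x\|^2)$ and its derivatives up to order three are bounded by $C\|S\|$, in any dimension. Also $\|\bC_j\|\le C$. So
\[
\phi_j(x)=\tfrac12x^\T\B x+\frac{x^\T\bC_jx}{2(1+\|x\|^2)}
\]
has a $C$-Lipschitz Hessian, and $\nabla^2\phi_j(0)=\B+\bC_j$. By Lemma~\ref{lem:matrix}(ii), there is an absolute $r_0\in(0,1)$ such that $\lambda_{\min}(\nabla^2\phi_j(x))\le-c_1/2$ for $\|x\|\le r_0$. For every $x$, a convex combination of (i) and (iii) gives
\[
\ip{\nabla\phi_j(x)}{x}=x^\T\Big(\B+\frac{\bC_j}{(1+\|x\|^2)^2}\Big)x\ge c_1\|x\|^2-\ip{v_j}{y}^2 .
\]
Choose $\beta$ with $4\beta^2(1+r_0^{-2})=c_1/2$, and let $\eta=c_1r_0/2$. Treating $\|x\|\le r_0$ and $\|x\|>r_0$ separately, we obtain
\begin{equation}
\label{eq:stage}
\ip{v_j}{y}^2\le4\beta^2(1+\|x\|^2)\quad\Longrightarrow\quad\|\nabla\phi_j(x)\|\ge\eta\ \text{ or }\ \lambda_{\min}(\nabla^2\phi_j(x))\le-\eta .
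\end{equation}
The derivatives of $\Gamma_j$ up to order three are bounded by an absolute constant. Choose $\alpha\in(0,1)$ so small that the gradient and Hessian in $x$ of $4\alpha\Gamma_j(x)\arctan s_j$ have norm at most $\eta/2$.

\paragraph{Smoothness and gap.}
The $h_j$ and their derivatives up to order three are uniformly bounded. Write
\[
H(x,s)=\E_\xi\,h_{\iota(s+\xi)}(x,s)=\int h_{\iota(s')}(x,s)\,\Phi(s'-s)\,ds' .
\]
By the Leibniz rule and Lemma~\ref{lem:smooth}, $H$ and its directional derivatives up to order three are bounded by an absolute constant. By polarization, so are the operator norms of these derivatives. Choose an absolute constant $\Lambda\ge3+\sup\|\nabla H\|$.

Now $|\Psi|\le CT$ and $\|\nabla\Psi\|\le C\sqrt T$, and the second and third derivatives of $\Psi$ are at most $C$. The $i$-th derivative of the cutoff in \eqref{eq:F} is at most $C/R^i$. So for every $R\ge\sqrt T$, the last term of \eqref{eq:F} obeys the same bounds as $\Psi$, with constants independent of $R$. Since $0\preceq\B\preceq C\gamma^{-2}\I$, the function $F$ belongs to the stated class.

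\paragraph{Location of the SOSPs.}
If $\|w\|\ge R$, then $\|\nabla_wF\|\ge\alpha R-C\sqrt T\ge1$ for a large enough $C_2$. So suppose that $\|w\|<R$, where the cutoff equals one, and that $s=s(w)$ has $s_T\le1$.

If some $s_i$ lies in $[1,2]$, then $\ip{a_i}{\nabla_wF}\le2\alpha+\sup\|\nabla H\|-\Lambda\le-1$.

Otherwise, near this point $\iota(s+\xi)$ equals a fixed index $j$ for all $\xi\in[-\frac12,\frac12]^T$. We have $j\le T$ and $s_j<1$, and locally
\[
F=\phi_j(x)-4\alpha\Gamma_j(x)\arctan s_j+\tfrac\alpha2\|w\|^2-\Lambda\sum_i\psi(s_i).
\]
If the hypothesis of \eqref{eq:stage} holds, then $\|\nabla_xF\|\ge\eta/2$ or $\lambda_{\min}(\nabla_x^2F)\le-\eta/2$. If it fails, then $\Gamma_j(x)=1$ and
\[
\ip{a_j}{\nabla_wF}\le\alpha\Big(s_j-\frac4{1+s_j^2}\Big)\le-\alpha,
\]
because $s_j<1$. In every case the point is not a $(c_2,c_2)$-SOSP for $c_2=\min\{\eta,\alpha\}/4$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

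\paragraph{Scaling.}
Put
\[
\mu=\frac{\delta}{c_2},\qquad r_1=\frac{C_3\mu}{\rho},\qquad\gamma=\sqrt{\frac{C_3\mu}{\ell}},\qquad T=\Big\lfloor\frac{\Delta}{C_3\mu r_1^2}\Big\rfloor,\qquad m=\lfloor d/3\rfloor,\qquad d'=d-m-n .
\]
When $\kappa$ and $\cS$ exceed a large constant, we have $\gamma\le\gamma_0$, $c\sqrt\kappa\le1/\gamma\le\sqrt\kappa$ and $c\cS\le T\le\cS$. The condition $d\ge(\kappa\cS)^{20}$ then gives Assumption~\ref{assum}, and $d'\ge m$.

Let $f(\cdot)=\mu r_1^2F(\cdot/r_1)$. On the event of Lemma~\ref{lem:matrix}, $f\in\cF(d,\ell,\rho,\Delta)$. Moreover $c_2\mu=\delta$ and $c_2\mu r_1\ge\delta^2/\rho\ge\epsilon$, so every $(\epsilon,\delta)$-SOSP of $f$ rescales to a $(c_2,c_2)$-SOSP of $F$. Since $TQ_1\ge c\,d\log d\sqrt\kappa\,\cS$, it suffices to rule out algorithms for $F$ with fewer than $Q=TQ_1$ linear queries.

Fix the random seed of such an algorithm, and count its output as one more query. On instances outside the class, stop it at the same budget. Define
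\begin{align*}
\sigma_j&=\text{the index of the first query point with }|\ip{v_j}{y}|>\beta\|y\|,\\
\tau_j&=\text{the index of the first query point with }\|w\|\le2R\text{ and }\ip{a_j}{w}>\tfrac14 .
\end{align*}
Both are infinite if there is no such query, and $\tau_0=1$. The function $\Gamma_j$ vanishes near every query point before $\sigma_j$. The probabilities below are over the whole random instance, without conditioning on the event of Lemma~\ref{lem:matrix}.

\paragraph{A key is not found before its spike.}
We claim that
\begin{equation}
\label{eq:key}
\Pr\big(\tau_j\le\min\{\sigma_j,Q\}\big)\le Q\exp\Big(-\frac{d'-T}{128R^2}\Big)\le m^{-1/4}.
\end{equation}
Let $F'$ be obtained from $F$ by replacing both $s_j$ and $\Gamma_j$ by zero in $\Psi$. Its definition does not involve $a_j$. Consider a query point before $\min\{\sigma_j,\tau_j\}$. Either $\|w\|>2R$, and the cutoff vanishes nearby, or $s_j\le\frac14$. In the second case, nearby we have $\psi(s_j)=0$, $s_j+\xi_j<\frac32$ and $\Gamma_j=0$. So $F=F'$ near that point, and the runs on $F$ and $F'$ make the same queries up to and including number $\min\{\sigma_j,\tau_j\}$.

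Condition on everything except $a_j$. The run on $F'$ is then fixed, and $a_j$ is a uniform unit vector in a subspace of dimension $d'-T+1$. Lemma~\ref{lem:sphere} and a union bound give the first inequality in \eqref{eq:key}. The second follows from $R^2=C_2^2T$, \eqref{eq:sizes} and Assumption~\ref{assum}.

\paragraph{A spike is not found soon after the previous key.}
We claim that
\begin{equation}
\label{eq:spike}
\Pr\big(\sigma_j\le Q\text{ and }\sigma_j<\tau_{j-1}+Q_1\big)\le m^{-1/4}.
\end{equation}
Condition on all keys and on $(u_i,v_i,\Pi_i)$ for $i\ne j$. After the known spikes are subtracted, $\Y$ and $\X$ are the matrices of the spike game for $(u_j,v_j,\Pi_j)$. Let $F''$ be obtained from $F$ by replacing $\Gamma_j$ by zero. A player can simulate the algorithm on $F''$ with one round per query, for two reasons.
\begin{itemize}
\item A linear query to $\frac12x^\T\B x$ is an affine function of $(\Y,\X)$, so it needs one measurement of each matrix.
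\item The rest of $F''$ is known except for $\Pi_j$. Near a query point before $\tau_{j-1}$, either the cutoff vanishes or $\iota(s+\xi)\ne j$ for all $\xi$, so $\Pi_j$ is not needed.
\end{itemize}
The player knows the keys, so it can request the hint just before answering query $\tau_{j-1}$ of its simulated run. It stops $Q_1$ rounds later, or when the run ends. Its guesses are the $y$-components of the query points.

The runs on $F$ and $F''$ make the same queries up to and including number $\sigma_j$. On the event in \eqref{eq:spike}, the player therefore wins at level $\beta$. Theorem~\ref{thm:game} proves the claim.

\paragraph{Conclusion.}
With probability at least $1-2Tm^{-1/4}\ge0.9$, none of the events in \eqref{eq:key} and \eqref{eq:spike} occurs. In that case, $\tau_j\le Q$ implies
\[
\tau_j>\sigma_j\ge\tau_{j-1}+Q_1 .
\]
If $\tau_T\le Q$, applying this for $j=T,\dots,1$ would give $\tau_T>TQ_1=Q$. Hence $\tau_T>Q$.

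By Lemmas~\ref{lem:matrix} and~\ref{lem:chain}, with probability at least $0.8$ the instance lies in the class and the output is not an SOSP. This holds for every seed. Averaging over the seed shows that the algorithm fails with probability at least $0.8$ on some function in the class. The bound for first-order queries follows because each is $2d+1\le3d$ linear queries. \qed

\section{Proof of Theorem~\ref{thm:upper}}

\paragraph{Accuracy of the model.}
Fix an iteration. Let $\mathbf H=\nabla^2f(x)$ and $\varsigma=\nu/(12\sqrt{K+1})$. On and below the diagonal, each column of $\mathbf J-\mathbf Q^\T\mathbf H\mathbf Q$ has norm at most $\varsigma$. Hence
\[
\|\mathbf J-\mathbf Q^\T\mathbf H\mathbf Q\|\le\sqrt{2(K+1)}\,\varsigma\le\nu/4 .
\]
By the Hessian Lipschitz condition, for every $s$,
\begin{equation}
\label{eq:model}
f(x+\mathbf Qs)-f(x)\le\mathfrak m(s)+\frac{\nu r}4\|s\|+\frac\nu8\|s\|^2+\frac\rho6\|s\|^3 .
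\end{equation}
For $i\le K$, the vector $\hat h_i$ lies in the range of $\mathbf Q$. So for $s$ supported on the first $K$ coordinates,
\begin{equation}
\label{eq:hv}
\|\mathbf H\mathbf Qs-\mathbf Q\mathbf Js\|\le\big(\sqrt{2(K+1)}+\sqrt K\big)\varsigma\|s\|\le\tfrac\nu4\|s\| .
\end{equation}

\paragraph{Trust-region steps.}
If $\mathfrak m(s)\le-\nu r^2$ and $\|s\|\le r$, then \eqref{eq:model} shows that $f$ decreases by at least $\nu r^2/3$.

\paragraph{Otherwise $x'$ is an FOSP.}
Suppose that $\mathfrak m>-\nu r^2$ on the ball of radius $r$. Averaging over two opposite points on its boundary gives $\mathbf J\succ-2\nu\I$, so $2\nu\I\prec\mathbf D\preceq\bar\ell\I$. The convex function $\mathfrak m(s)+2\nu\|s\|^2$ vanishes at zero and is positive on that boundary. Its minimizer $-\mathbf D^{-1}\hat g$ thus lies inside the ball, and
\[
\|\mathbf D^{-1}\hat g\|<r,\qquad\tfrac12\,\hat g^\T\mathbf D^{-1}\hat g<\nu r^2 .
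\]
We have $\mathsf p(0)=1$, and on $[0,\bar\ell]$ we have $|\mathsf p(t)|\le1$ and $t\,\mathsf p(t)^2\le\bar\ell/(2K+1)^2\le\nu/4$. So the vector $s=-(\I-\mathsf p(\mathbf D))\mathbf D^{-1}\hat g$ satisfies $\|s\|\le2r$ and
\[
\|\hat g+\mathbf Ds\|^2=\|\mathsf p(\mathbf D)\hat g\|^2\le\tfrac\nu4\,\hat g^\T\mathbf D^{-1}\hat g\le\nu^2r^2 .
\]
Thus $\|\hat g+\mathbf Js\|\le9\nu r$. The vector $s$ is a polynomial of degree $K-1$ in the tridiagonal matrix $\mathbf J$, applied to a multiple of the first basis vector. So \eqref{eq:hv} applies, and
\[
\|\nabla f(x')\|\le9\nu r+\tfrac14\nu r+\tfrac12\nu r+2\rho r^2\le12\rho r^2=\epsilon .
\]

\paragraph{Negative curvature steps.}
For the same $s$, we have $\mathfrak m(s)+2\nu\|s\|^2=\frac12\hat g^\T\mathbf D^{-1}(\mathsf p(\mathbf D)^2-\I)\hat g\le0$. By \eqref{eq:model} and $\|s\|\le2r$,
\[
f(x')-f(x)\le\tfrac{\nu r}4\|s\|-\tfrac32\nu\|s\|^2\le\frac{\rho r^3}{96}.
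\]
Suppose that the NCF call is correct. If it returns $\bot$, then $x'$ is an $(\epsilon,\delta)$-SOSP. If it returns $v$, then the average of $f(x'\pm(\delta/\rho)v)$ is at most $f(x')-\frac{\delta^3}{4\rho^2}+\frac{\delta^3}{6\rho^2}$. Since $r\le\delta/(\sqrt{12}\,\rho)$, the whole iteration decreases $f$ by at least $\delta^3/(13\rho^2)$.

\paragraph{Counting queries.}
While all NCF calls are correct, there are at most $1+13\cS\le14\cS$ of them. By a union bound, they are all correct with probability at least $1-p$. The number of iterations is then at most
\[
14\cS+\frac{3\Delta}{\rho r^3}=\cO\big(\Delta\sqrt\rho\,\epsilon^{-3/2}\big).
\]
Apart from NCF, an iteration uses $\cO(dK)$ function values or $\cO(K)$ first-order queries, where $K=\cO(\sqrt\ell\,(\rho\epsilon)^{-1/4})$. This gives the first term of the bound, and Proposition~\ref{prop:ncf} gives the second. No randomness and no NCF call is used before the first point $x'$ is computed, which proves the statement about FOSPs. \qed

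\end{document}
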